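# Approximate Sampling of Markov Models under Well-Spaced Equalities of Bounded Multiplicity Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Equality constraints impose repetition on music or text generated from a Markov model. They make inference hard, and the polynomial cases identified when the problem was introduced restrict how the equalities cross. We study how much distance between constrained positions can replace that restriction.

Consider a stationary, time-homogeneous chain with stationary law $\pi$ and second singular value $\lambda$. Suppose that constrained positions are at least $L$ apart and that at most $r$ positions are tied together. For fixed $r$ and a fixed alphabet, approximate sampling is polynomial whenever $\lambda^L\le c_r\|\pi\|_2^2$, however the equalities cross and however rare some symbols are. The weaker condition $\lambda^L\le c_r\|\pi\|_r$ suffices if the equalities are interleaved. It also suffices for arbitrary crossings if $\pi$ is uniform and return probabilities are not too small. Unless NP = RP, all three conditions are optimal in the worst case up to the constant $c_r$.

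**Keywords:** Markov model, Equality constraint, Sampling, Spectral gap, Computational threshold.

## 1 Introduction

Markov models imitate the local style of a corpus, and constraints supply the long-range structure that they miss. Regular constraints can be imposed without bias by belief propagation [15]. Repetition, expressed as equalities between positions [5], is more difficult. Rivaud, Pachet and Roy [17] showed that equalities make feasibility NP-hard and inference #P-hard. They gave polynomial algorithms for non-crossing equalities and for one repeated pattern, and palindromes were added in [16]. These cases all have small treewidth.

The purpose of such equalities is to relate *distant* positions, and a Markov chain forgets its past. This suggests a different question: how far apart must the constrained positions be for sampling to become easy, when the treewidth is unbounded?

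General perturbative algorithms, such as [1], apply when every ratio $P^L(x,y)/\pi(y)$ is close to 1. A spectral bound guarantees this only when $\lambda^L\ll\min_x\pi(x)$. We replace the probability of the rarest symbol by a norm of $\pi$, and we prove matching hardness results. For uniform $\pi$ and pairs of equal positions, under a mild condition on returns, the critical spacing is half of the perturbative one.

The closest work concerns the chain that either stays put or jumps to a uniform symbol. With equally spaced classes of size $r$, it gives the ferromagnetic Potts model on a graph of degree $2r$. Our threshold is then at the scale of the order–disorder point, above which that model is #BIS-hard [10]. Algorithms approaching this scale are known for Potts and permutation interactions [3, 6, 13], and we make no claim of novelty for those models. They show that the Gibbs sampler can be exponentially slow inside the region treated here [4]. Our algorithms need neither symmetry, reversibility nor attractive interactions.

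## 2 Markov Models under Spaced Equality Constraints

Let $X_1,\dots,X_n$ be a Markov chain on an alphabet $\Sigma$ of size $d\ge2$. Its transition matrix $P$ is rational, and it starts from a rational stationary law $\pi>0$. Let $\Pi(x,y)=\pi(y)$, and let $\lambda$ be the norm of $P-\Pi$ on $L^2(\pi)$.

A set $\mathcal C$ of constraints $X_i=X_j$, assumed to have positive probability, partitions the constrained positions into *classes*. We assume that classes have between 2 and $r$ positions, and that distinct constrained positions are at least $L$ apart. Put
$$s_j=\sum_x\pi(x)^j,\qquad \kappa=s_2,\qquad \rho=s_r^{1/r}\ge\kappa .$$

We call $\mathcal C$ *interleaved* if every class has exactly $r$ positions, and every nonempty proper family of classes occupies at least $r$ separate runs in the cyclic list of constrained positions. For $r=2$, this says that the crossing graph of the equalities is connected.

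**Theorem 1.** *For every $r\ge2$ there is $\delta_r>0$ with the following property. Let $0<\delta\le\delta_r$ and $K=\lceil4\log d/\log(1/\delta)\rceil$. Assume one of these conditions:*

- **(a)** *$\lambda^L\le\delta\kappa$;*
- **(b)** *$\lambda^L\le\delta\rho$, and $\mathcal C$ is interleaved;*
- **(c)** *$\lambda^L\le\delta\rho$, $\pi$ is uniform, and $P^t(x,x)\ge1/(2d)$ for all $x$ and all $t\ge L$.*

*Then $\mathbb P(\cdot\mid\mathcal C)$ can be sampled within total variation distance $\varepsilon$, and $\mathbb P(\mathcal C)$ can be computed deterministically within relative error $\varepsilon$. The running time is $(nd/\varepsilon)^{O_r(K)}$ times a polynomial in the input length.*

This time is polynomial for a fixed alphabet. It is also polynomial for a growing alphabet when $\delta\le d^{-c}$ for a fixed $c>0$. The return condition in (c) holds for every lazy reversible chain.

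Call sampling *hard* if a polynomial sampler with error $1/10$ would imply NP = RP.

**Theorem 2.** *For every $r\ge2$ there is a constant $A_r$ such that the following hold.*

- **(i)** *Let $\pi$ have two equally likely symbols, let $L$ be odd, and let $\lambda$ be rational with $A_r\rho\le\lambda^L\le1/2$. There is a fixed reversible chain with these parameters for which sampling under interleaved constraints is hard. It satisfies $P^t(x,x)\ge\pi(x)/2$ for all $x$ and $t\ge L$.*
- **(ii)** *For each fixed $d\ge5$ and $L=1$, sampling is hard for reversible chains with $\lambda\le2\kappa$, the chain being part of the input.*

Part (ii) matches (a), and part (i) matches (b) and (c). In terms of the Rényi entropies $H_j$ of $\pi$, the sufficient spacings are
$$\frac{H_2+O_r(1)}{\log(1/\lambda)}\quad\text{in (a)},\qquad\qquad\frac{(1-1/r)H_r+O_r(1)}{\log(1/\lambda)}\quad\text{in (b) and (c)}.$$

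We work with a weighted version of the quotient graph of [17]. A *network* is a multigraph, with loops allowed. A node $v$ has an *order* $k_v\in\{1,\dots,r\}$, $2k_v$ *legs*, and a probability law $\mu_v$ on $\Sigma^{2k_v}$. An edge $e$ joins two legs and carries a kernel $W_e=1+U_e\ge0$. Each leg belongs to at most one edge. The *Gibbs law* is proportional to $\prod\mu_v\prod W_e$.

Write $\mathbb E$ for expectation under $\prod\mu_v$. For a node set $S$ with internal edge set $E(S)$, put
$$Z(S)=\mathbb E\prod_{e\in E(S)}W_e,\qquad k(S)=\sum_{v\in S}k_v-|E(S)| .$$
The $2k(S)$ legs of $S$ not used by $E(S)$ are its *external legs*. Their joint law in the network induced on $S$ is denoted $\mu_S$. Kernels act as integral operators on $L^2(\pi)$, and unmarked norms refer to that space.

Our problem gives one node per class. Each position supplies an incoming and an outgoing leg, and all legs of $v$ equal $x$ with probability $\pi(x)^{k_v}/s_{k_v}$. Consecutive constrained positions at distance $t$ are joined by a directed edge with kernel $P^t(x,y)/\pi(y)$. A *closing edge* with kernel 1 joins the last constrained position to the first.

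This network is connected, $\|U_e\|\le\lambda^L$, and every set $S$ has $k(S)$ entering and $k(S)$ leaving edges. Its Gibbs law is the conditional law of the constrained positions, and $\mathbb P(\mathcal C)=Z\prod_v s_{k_v}$. The other positions can then be filled in by belief propagation.

Section 3 proves Theorem 2. Section 4 gives a sampler for networks whose interactions are weak on average. Section 5 reduces the three cases of Theorem 1 to that sampler, and treats repeated patterns.

## 3 Complexity of Sampling at Short Spacing

We use the following result [2]: for some $c_0>0$, it is NP-hard to approximate the maximum cut of a cubic graph $G$ within additive error $c_0|V(G)|$. We may assume that $G$ is connected.

**Lemma 3.** *For some $c=c(r)>0$, the following task is NP-hard. Given a $2r$-regular, $2r$-edge-connected graph $H$ on $h$ vertices, find a two-colouring whose number of monochromatic edges is within $ch$ of the minimum.*

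*Proof.* Replace each vertex of $G$ by the bipartite torus $(\mathbb Z/12r\mathbb Z)^r$. For $1\le i\le3r$, delete the edge $e_i$ between $(2i,3i,0,\dots,0)$ and $(2i+1,3i,0,\dots,0)$. Call its ends *ports*. For each edge of $G$, pair $r$ deleted edges of one torus with $r$ deleted edges of the other, using each deleted edge once. Join their ports, even to even and odd to odd. The resulting graph $H$ is $2r$-regular.

Every edge of a full torus has $2r-1$ edge-disjoint detours: $2r-2$ of length three, and the rest of its line. Hence the full torus is $2r$-edge-connected. The detours of the $e_i$ are mutually edge-disjoint and survive in $H$.

A cut of $H$ that splits no torus has at least $2r$ edges, since $G$ is connected. Now let a cut split a torus. If it separates the ends of no $e_i$, it contains $2r$ edges of that torus. If it does so for two, it contains $4r-2$. If it does so for exactly one, it meets the $2r-1$ detours and a further path through a neighbouring torus. So $H$ is $2r$-edge-connected.

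Any $t\le3r$ disjoint pairs of ports of a torus can be joined inside it by edge-disjoint paths. Use the column of each port, and a different row $3i+1$ for each pair. Thus a subset containing $t\le3r$ ports has at least $t$ boundary edges inside its torus.

Given a colouring, split a torus according to agreement with the parity colouring, and flip the side with at most $3r$ ports. This colours the torus properly and does not increase the total number of monochromatic edges. Once all tori are treated, that number is $2r$ times the number of uncut edges for some cut of $G$. Every cut of $G$ arises from such a colouring, and $h=(12r)^r|V(G)|$. ∎

*Proof of Theorem 2.* Fix a rational $\alpha_0\in(0,1/4)$ with $(4\alpha_0)^{-c}\ge8$, and put $A_r=4/\alpha_0$. List the $rh$ vertex visits of an Euler tour of $H$ at spacing $L$, and equate visits to the same vertex. These constraints are interleaved, and their network is $H$.

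**(i)** Call the two equally likely symbols 0 and 1 *special*, and the others *ordinary*. Put $\tau=\pi(0)$ and $\theta=\lambda^L$. Note that $\tau\le\rho\le1/4$.

Let $Q$ exchange the special symbols with probability $1-\zeta$ and keep them otherwise. From an ordinary symbol, let $Q$ sample $\pi$ conditioned on being ordinary. Take $P=(1-\lambda)\Pi+\lambda Q$. This chain is reversible with second singular value $\lambda$. The identity $P^t=(1-\lambda^t)\Pi+\lambda^tQ^t$ gives the return condition.

Since $L$ is odd, we can choose a rational $\zeta$ such that $\alpha=Q^L(0,0)\in[\alpha_0/2,\alpha_0]$. The kernel is at most 2 whenever one argument is ordinary. On special symbols,
$$W(0,0)=W(1,1)=1-\theta+\frac{\theta\alpha}{\tau}\ge\frac{2\rho}{\tau},\qquad B:=\frac{W(0,1)}{W(0,0)}\ge\frac1{4\alpha_0}.$$

Turn a sample into a colouring $\sigma$ by replacing ordinary symbols with 0. Fix $\sigma$ and the set $O$ of replaced vertices. At least $r|O|-1$ edges other than the closing edge touch $O$. The total weight of the corresponding samples, divided by the weight of $\sigma$, is therefore at most
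$$(\rho/\tau)^{r|O|}(\tau/\rho)^{r|O|-1}=\rho/\tau .$$
Comparing with an optimal colouring, the probability that $\sigma$ misses the minimum by more than $ch$ is at most $4^h(\rho/\tau)B^{1-ch}$. This tends to 0, so a sampler solves the task of Lemma 3.

**(ii)** Use the same construction with $L=1$, $\lambda=1/(d-3)$, $\zeta=\alpha_0$, and equally likely ordinary symbols. In each ordinary row, redistribute the diagonal entry evenly among the other ordinary symbols. The chain stays reversible with respect to $\pi$. The only new eigenvalue has modulus at most $1/(d-3)$, so the second singular value remains $\lambda$. For small $\tau$ we have $\lambda\le2\kappa$.

At each end of the sequence, add two consecutive positions constrained to be equal. These must carry special symbols. A valid sequence containing an ordinary symbol therefore makes a transition from an ordinary to a special symbol.

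Given a special first symbol, such a transition occurs with probability at most $2n\tau$, while the constraints hold with probability at least $(\lambda\alpha_0)^n$. Take $\tau=(\lambda\alpha_0)^n/(200n)$, which has polynomially many bits. With conditional probability at least $0.99$, all symbols are then special. On that event, a colouring of $H$ with $j$ monochromatic edges has weight proportional to $B^{-j}$ up to a constant factor, where $1/(4\alpha_0)\le B\le1/\alpha_0$. We conclude as in (i). ∎

## 4 Sampling with Weak Interactions

Call a network *$\eta$-weak* if
$$\mathbb E\prod_{e\in F}|U_e|\le\eta^{|F|}\qquad\text{for every edge set }F .$$
Kernels may still have zeros and very large entries.

Write $V(F)$ for the set of nodes touched by $F$. Since degrees are bounded, there is $a=a(r)$ with the following property. Given at most $2r$ nodes, at most $a^j$ sets of $j$ edges have all their components touching those nodes.

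The next lemma is the classical polymer argument [7, 12], whose algorithmic use is developed in [11].

**Lemma 4.** *Let $\eta$ be small enough in terms of $r$. In an $\eta$-weak network with at most $n$ nodes, $0<Z(S\setminus X)\le2^{|X|}Z(S)$ for all $X\subseteq S$. Moreover, $Z(S)$ can be approximated within relative error $\varepsilon$ in $(nd/\varepsilon)^{O_r(1+\log d/\log(1/\eta))}$ operations.*

*Proof.* Expand $\prod(1+U_e)$ and isolate the component at a node $v$:
$$Z(S)=Z(S-v)+\sum_F\Big(\mathbb E\prod_{e\in F}U_e\Big)Z(S\setminus V(F)).$$
The sum runs over nonempty connected $F\subseteq E(S)$ touching $v$. Divide by $Z(S-v)$. The last factor becomes a product of at most $|F|$ ratios $Z(S'-u)/Z(S')$ on smaller sets. If $\sum_{j\ge1}(2a\eta)^j\le1/2$, induction places all these ratios in $[2/3,2]$.

Now evaluate this recursion with a budget $b$. Return 1 if $b=0$. Otherwise keep the terms with $|F|\le b$, and evaluate their ratios with budget $b-|F|$. The computed ratios also lie in $[2/3,2]$. Their largest error $e_b$ satisfies $e_0\le1$ and
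$$e_b\le4\sum_{j=1}^bj(2a\eta)^je_{b-j}+4\sum_{j>b}(2a\eta)^j .$$
Hence $e_b\le\eta^{b/2}$ for small $\eta$. The recursion makes $e^{O_r(b)}$ calls, and each expectation costs $d^{O_r(b)}$. Take $b=O(1+\log(n/\varepsilon)/\log(1/\eta))$ and multiply at most $n$ ratios. ∎

Fixing the value of a node can destroy weakness, so we cannot simply sample one node at a time. We reveal small groups of nodes whose boundary is harmless.

**Proposition 5.** *For $\eta$ small enough in terms of $r$, the Gibbs law of an $\eta$-weak network can be sampled within distance $\varepsilon$, with the cost given in Lemma 4.*

*Proof.* Put $\Delta=2r$. Call a value of a node $u$ *bad* if, for some edge $e=uw$ with $w\ne u$, the mean of $|U_e|$ under $\mu_w$ exceeds $1/(2\Delta)$. By Markov's inequality, bad values have $\mu_u$-probability at most $2\Delta^2\eta$.

Write $W_e=\min(W_e,1)+U_e^+$. Extend the Gibbs law by selecting one of these two terms on each edge. Call an edge *active* if the second is selected.

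Let $S$ be the set of unrevealed nodes, and pick $v\in S$. Start from $X=\{v\}$. Repeatedly add to $X$ any node of $S$ that is adjacent to a bad node of $X$, or joined to $X$ by an active edge. Reveal the final set $X$, its values, and the status of its edges. This is one round.

After any number of rounds, every edge from a revealed node to an unrevealed one is inactive, and its revealed end is not bad. The remaining nodes therefore form a network in which each $\mu_w$ has been multiplied by factors $\min(W_e,1)$ whose product has mean at least $1/2$. After normalization the new law is at most $2\mu_w$. So every residual network is $4\eta$-weak.

The probability of an outcome of a round is an explicit local weight times a ratio of partition functions of residual networks. Lemma 4 approximates it.

It remains to bound $|X|$. Fix $X$ of size $s\ge2$, its set $F$ of active edges, and its set $Y$ of bad nodes outside $V(F)$. Bound the inactive factors by 1 and apply Lemma 4. These data have probability at most
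$$2^s(4\eta)^{|F|}(4\Delta^2\eta)^{|Y|}.$$
Every node of $X-v$ belongs to $V(F)$ or is adjacent to a bad node of $X$. Hence $s-1\le2|F|+\Delta(2|F|+|Y|)$, which gives $|F|+|Y|\ge s/(6\Delta)$. Since $X$ is connected, there are $e^{O_r(s)}$ choices of $(X,F,Y)$. For small $\eta$, it follows that $\Pr(|X|=s)\le\eta^{s/(12\Delta)}$.

We may thus discard outcomes with more than $O_r(1+\log(n/\varepsilon)/\log(1/\eta))$ nodes. We enumerate the others and sample among them, with total error at most $\varepsilon/n$ per round. There are at most $n$ rounds. ∎

## 5 Polynomial Cases

The network of Section 2 need not be weak, because a set with few external legs may be strongly correlated. We treat small sets of this kind exactly, using two operations.

- To *contract* $S$, replace it by a node of order $k(S)$ with law $\mu_S$.
- To *marginalize* a node of order 1, sum it out and merge its two edges. Rescale the new kernel to have mean 1 under $\pi\otimes\pi$.

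In cases (a) and (b), call $S$ *reducible* if $k(S)=1$. In case (c), call it reducible if $k(S)<\min_{v\in S}k_v$.

```
Algorithm 1: Sampling under spaced equalities
1  If there are at most K nodes, sample by enumeration and go to 5.
2  If a node has order 1, marginalize it, undo the contractions
   of all remaining nodes, and go to 1.
3  If a set of at most K nodes is reducible, contract an
   inclusion-minimal such set and go to 1.
4  Sample the remaining network by Proposition 5.
5  Reverse the operations, sampling the removed variables
   from their exact conditional laws.
```

Each contraction lowers the sum of the orders, and each marginalization removes an original node. There are therefore $O_r(n^2)$ operations, each costing $(nd)^{O_r(K)}$. Table entries are ratios of partition functions of parts of the input, so they have polynomial bit length. Keeping the normalizing constants, and using Lemma 4 in line 4, gives the estimate of $\mathbb P(\mathcal C)$.

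To prove Theorem 1, it remains to show that the network reaching line 4 is $O_r(\sqrt\delta)$-weak. We will use $d^{2/K}\le\delta^{-1/2}$.

### 5.1 Marginalizing along a Chain

Each case has a parameter $\beta$ such that the original edges satisfy $\|U_e\|\le\delta/\beta$. A *field* is a function $y\ge0$ with $\|y\|^2\le1/\beta$. A *link* is the entrywise absolute value of a kernel of norm at most $1/\beta$. An edge is *$\gamma$-small* if, for some fields $y,y'$ and link $Y$,
$$|U_e(x,x')|\le\gamma\big(y(x)+y'(x')+Y(x,x')\big).$$

A *decoration* of a node set puts links on some internal edges, and one field on each of some other legs. Its *value* is the expectation of their product. If the edges of $F$ are $\gamma$-small, then $\prod_F|U_e|$ is at most $\gamma^{|F|}$ times a sum of $3^{|F|}$ such products.

A node of order 1, with legs $\xi,\xi'$, is *$C$-bounded* if $\mathbb Ey(\xi)$, $\mathbb Ey'(\xi')$ and $\mathbb Ey(\xi)y'(\xi')$ are at most $C$ for all fields $y,y'$.

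**Lemma 6.** *Let $C\ge1$ and $\delta\le1/(8C^2)$. If all nodes marginalized so far were $C$-bounded, then every edge is $2C\delta$-small. Every edge created by marginalization has a kernel of the form $\mathbb E[W(x,\xi)W'(\xi',x')]$, for original kernels $W,W'$ and a random pair $(\xi,\xi')$.*

*Proof.* Original edges are $\delta$-small. A new kernel has the form $W_0MW_j$, where
$$M\propto M_1W_1M_2\cdots W_{j-1}M_j .$$
Here the $W_i$ are original kernels, and the $M_i$ are the densities of marginalized nodes with respect to $\pi\otimes\pi$. Original kernels and their transposes preserve constants, so $M$ has mean 1. This proves the second assertion.

Boundedness gives $\|M_i\|\le C\beta$ and $\|M_i1\|,\|M_i^{\mathsf T}1\|\le C\sqrt\beta$. We claim that
$$\|M\|\le4C^2\beta,\qquad\|M1\|,\ \|M^{\mathsf T}1\|\le2C\sqrt\beta .$$
Use induction on $j$. Write $M=M_1(J+U_1)M'/z$, where $J$ is the constant kernel 1 and $M'$ is the normalized shorter product. Then
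$$z=1+\langle M_1^{\mathsf T}1,U_1M'1\rangle\ge1-2C^2\delta\ge3/4 .$$
Consequently $\|M1\|\le\frac43(C+2C^2\delta)\sqrt\beta$ and $\|M\|\le\frac43(2C^2+4C^3\delta)\beta$. Splitting at the other end bounds $\|M^{\mathsf T}1\|$. This proves the claim.

Finally,
$$(W_0MW_j)(x,x')-1=(U_0M1)(x)+(U_j^{\mathsf T}M^{\mathsf T}1)(x')+(U_0MU_j)(x,x').$$
The first two terms have norm at most $2C\delta/\sqrt\beta$. The third has operator norm at most $4C^2\delta^2/\beta\le2C\delta/\beta$. ∎

We also need an expansion of $\mu_S$. Let $S_0$ be the set of nodes carrying external legs of $S$. Expand $\prod(1+U_e)$ and resum the components that avoid $S_0$. This gives the pointwise bound
$$\mu_S\le\sum_F\frac{Z(S\setminus X_F)}{Z(S)}\,\nu_F,\qquad X_F=S_0\cup V(F).\tag{1}$$
Here every component of $F\subseteq E(S)$ touches $S_0$, so $|X_F|\le|S_0|+|F|$. The measure $\nu_F$ is the marginal of $\prod_{v\in X_F}\mu_v\prod_{e\in F}|U_e|$ on the external legs.

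### 5.2 Arbitrary Stationary Laws

We combine Hölder's inequality, in the spirit of [9], with Edmonds' theorem [8]: *if every nonempty set of non-root vertices of a rooted digraph is entered by at least $j$ arcs, then there are $j$ arc-disjoint spanning arborescences.*

Consider a decoration of a set $X$ of original nodes. For a link $Y_e$, put $A_e(x,x')=\beta\sqrt{\pi(x)\pi(x')}\,Y_e(x,x')$. All rows and columns of $A_e$ have $\ell^2$ norm at most 1. If $i$ links enter a node $v$ of order $k$, put
$$g_v(x)=\frac{\beta^{-i}\pi(x)^{k-i}}{s_k}\prod y(x)^2,$$
with the product taken over the fields on incoming legs. Define $g'_v$ likewise from outgoing legs. The value of the decoration is $\sum_x\prod_eA_e\prod_v\sqrt{g_vg'_v}$. By Cauchy–Schwarz, it is at most the geometric mean of
$$I=\sum_{x\in\Sigma^X}\prod_eA_e\prod_vg_v$$
and its analogue with $g'$. Reversing the edges exchanges these two sums, so it suffices to bound $I$.

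*Proof of Theorem 1(b).* Take $\beta=1/\rho$. No set is reducible, and only links occur. Here $g_v=(\pi/\rho)^{r-i}$. Add a root with $r-i$ arcs to $v$, each carrying the vector $\pi/\rho$, whose $\ell^r$ norm is 1.

If $X$ is not the whole network, every nonempty subset of $X$ is entered by at least $r$ arcs. Take $r$ disjoint arborescences and bound any other factors by 1. Apply Hölder's inequality with exponent $r$, and sum each arborescence from its leaves. This gives $I\le1$.

If $X$ is the whole network, add $r$ further root arcs to one node, carrying the constant vector 1. The same argument gives $I\le d$, and in this case $|X|>K$. Since $|V(F)|\le2|F|$, the network is $\delta d^{2/K}$-weak, and $\delta d^{2/K}\le\sqrt\delta$. ∎

*Proof of Theorem 1(a).* Take $\beta=1/\kappa$. Log-convexity gives $s_{j+1}\ge\kappa s_j$ for $j\ge1$.

Call $v$ a *source* if $i<k$. Every source satisfies $\sum_xg_v(x)\le1$. With no incoming field, this is $\kappa^is_{k-i}\le s_k$. With $f\ge1$ incoming fields, it follows from $\sum\pi y^2\le\kappa$ and $\kappa^{i+f}(\max\pi)^{k-i-f}\le s_k$. At any other node, $g_v=\kappa^k/s_k\le1$.

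Suppose that every nonempty set $T$ of non-sources has $k(T)\ge2$. Fix the values of the sources and merge them into a root. Every edge entering $T$ carries a link, so there are two disjoint arborescences. Cauchy–Schwarz bounds the sum over the non-sources by 1. Hence $I\le1$.

This applies to every decoration inside a minimal reducible set $S$. Indeed, nonempty proper subsets of $S$ have $k\ge2$, and the node at which $S$ is entered is a source whenever it is present. If the edges are $\gamma$-small, the network on $S$ is therefore $3\gamma$-weak. By Lemma 4 and (1), the contracted node is $C$-bounded with
$$C=\sum_{j\ge0}a^j2^{2+j}(3\gamma)^j\le8$$
for small $\gamma$. Lemma 6 and induction show that all edges remain $\gamma$-small with $\gamma=16\delta$.

At line 4, every nonempty set with $k\le1$ has more than $K$ nodes. The minimal such sets are pairwise disjoint, because $k(S\setminus T)+k(T\setminus S)\le k(S)+k(T)$. Given a decoration of $X$, declare one node to be a source in each minimal set contained in $X$. Each declaration costs a factor at most $d$, and the preceding bound then applies. Thus $I\le d^{|X|/K}$. The network is $3\gamma d^{2/K}$-weak, and $3\gamma d^{2/K}\le48\sqrt\delta$. ∎

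### 5.3 Uniform Stationary Law

At the larger threshold $\rho$, every cut with fewer than $2r$ edges matters, and these cuts can be nested. We prove a statement that also covers repeated patterns.

**Proposition 7.** *Let $\pi$ be uniform, $1\le D\le d^{1/r}$ and $\lambda^L\le\delta D/d$, with $\delta$ small enough in terms of $r$. Consider a connected network with the kernels of Section 2, no unused legs, and no loop except possibly the closing edge. Suppose that each leg of each node $v$ takes each value with probability at most $D^{-k_v}$. Then Algorithm 1, with the reducible sets of case (c), has the guarantees of Theorem 1.*

Take $\beta=d/D$. In counting measure, the rows and columns of a link have $\ell^2$ norm at most $D$, and a field has $\ell^2$ norm at most $\sqrt D$. The same bounds hold for their entries.

A *cell* $c$ of order $k_c$ is a measure of mass at most 1 on $\Sigma^{2k_c}$, whose one-leg marginals have all atoms at most $D^{-k_c}$. A *diagram* consists of cells, links joining pairs of legs, and fields on single legs, with each leg used at most once. Its measure is the product of these objects, and its *value* is the total mass.

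For a nonempty set $T$ of cells with $e(T)$ internal links, put
$$k(T)=\sum_{c\in T}k_c-e(T),\qquad\operatorname{def}(T)=\min_{c\in T}k_c-k(T).$$
We use the same *deficit* for node sets, so the reducible sets are those of positive deficit. Minimal reducible sets are instances of the extreme sets used in connectivity augmentation [18].

**Lemma 8.** *Consider a diagram whose cells have order at least 2.*

1. *Its value is at most $\prod_iD^{\operatorname{def}(T_i)}$ for some family of disjoint nonempty sets $T_i$.*
2. *Suppose that it has no fields, and that the set $T$ of all its cells is the only set of positive deficit. Then every one-leg marginal of its measure has atoms at most $D^{-k(T)}$.*

*Proof.* View links as edges, and fields as edges to an extra vertex $o$. Call a vertex set *rigid* if it has two edge-disjoint spanning trees. Singletons are rigid. Choose a partition into as few rigid parts as possible.

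Nash-Williams' theorem [14] states that a multigraph is a union of two forests if every $j\ge1$ vertices span at most $2(j-1)$ edges. Any $j\ge2$ of our parts have fewer than $2(j-1)$ edges between them. Otherwise, take a minimal such family and keep exactly $2(j-1)$ of those edges. The theorem splits them into two trees spanning the family, so these parts could be merged.

Applying the theorem to the quotient graph, we obtain two edge-disjoint forests. Each spans every part by a tree, and together they contain all edges between parts.

Designate a cell of minimum order in each part not containing $o$. Root each forest component at $o$ if possible, and at a designated cell otherwise. Bound the links outside the forests by $D$, and the fields outside them by $\sqrt D$. Apply Cauchy–Schwarz to the two forests and integrate from the leaves. In each forest, a cell $c$ contributes a factor at most

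- $D^{(2-k_c)/2}$, if its parent edge is a link;
- $D^{(1-k_c)/2}$, if its parent edge is a field;
- 1, if it is a root.

All these factors are at most 1. A part $T$ not containing $o$ therefore contributes an exponent at most
$$e(T)-2(|T|-1)+\sum_{c\in T\text{ not designated}}(2-k_c)=\operatorname{def}(T).$$
The part $T\cup\{o\}$, with $f$ fields, contributes the exponent $f/2-k(T)\le0$. This proves 1.

For 2, suppose that the cells form $j\ge2$ parts $T_i$. Each satisfies $k(T_i)\ge\min_Tk_c\ge2$. Then $k(T)\ge\sum_ik(T_i)-2(j-1)\ge\min_Tk_c$, a contradiction. So $T$ is rigid.

Restrict the chosen leg to one value, and root both trees at its cell $c$. The root now contributes $D^{-k_c}$ in total, and the same calculation gives the exponent $-k(T)$. ∎

A contracted node need not be a cell, because fields can concentrate its marginals. The following larger class is preserved by contraction.

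A *gadget of order $k$* is a diagram with cells of orders in $\{2,\dots,r\}$ and with $2k$ unused legs marked as *terminals*. Every nonempty set $T$ of its cells must satisfy:

- **(G1)** $\operatorname{def}(T)\le0$;
- **(G2)** $T$ contains either all the terminals or at most $k(T)$ of them.

We also count a single cell of order 1 as a gadget of order 1. The *terminal measure* of a diagram is its unnormalized marginal on the terminals. A measure is *$C$-tame* if it is bounded pointwise by a nonnegative combination of terminal measures of gadgets, with coefficients summing to at most $C$. Original nodes are single cells, so they are 1-tame.

Take a decoration of nodes of order at least 2, and substitute a gadget for each node. Use the single original cell for any node with a loop; contracted nodes have no loops. Write $k'$ and $\operatorname{def}'$ for the parameters of node sets when only edges carrying links are counted. Thus $k'\ge k$ and $\operatorname{def}'\le\operatorname{def}$. Give both the value 0 on the empty set.

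The *trace* of a set $T$ of cells is the set of nodes all of whose terminals lie in $T$.

**Lemma 9.** *Let $T\ne\emptyset$ have trace $Q$. Let $s$ be the number of terminals in $T$ that belong to nodes outside $Q$ and carry no link. Then $k(T)\ge k'(Q)+s$ and $\operatorname{def}(T)\le\operatorname{def}'(Q)$.*

*Proof.* Let $T_v$ be the part of $T$ in the gadget of $v$. For $v\notin Q$, (G2) says that $k(T_v)$ is at least the number of terminals in $T_v$. Every link of the decoration that is inside $T$ but not inside $Q$ uses one of these terminals. Hence
$$k(T)\ge k'(Q)+s+\sum_{v\in Q}\big(k(T_v)-k_v\big).$$
Each summand is nonnegative, since $T_v$ has $2k_v$ unused terminals. This gives the first inequality.

If $Q\ne\emptyset$, keep only the summand of a node $v$ of minimum order. By (G1),
$$k(T)\ge k(T_v)-\operatorname{def}'(Q)\ge\min_Tk_c-\operatorname{def}'(Q).$$

If $Q=\emptyset$, choose $v$ with $T_v\ne\emptyset$. Its gadget is not a single cell, so $v$ has no loop. Every link of the decoration inside $T$ can then be charged to a terminal of another node. This gives $k(T)\ge k(T_v)\ge\min_Tk_c$. ∎

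**Lemma 10.** *Let $S$ be contracted in line 3. Suppose that its nodes are $C$-tame, with $C\ge1$, and that its edges are $\gamma$-small. If $\gamma$ and $\delta$ are small enough in terms of $r$ and $C$, then $\mu_S$ is $C'$-tame with $C'=r\big(2(2C)^{2r}+1\big)$.*

*Proof.* All nodes have order at least 2, because line 2 did not apply. Also $k(S)\ge1$, because line 1 did not apply.

*Step 1: $Z(S\setminus X)\le2^{|X|}Z(S)$ for nonempty $X\subseteq S$.*

If $|S|=1$, then $S$ is an original cell with loops. By Lemma 6, $Z(S)$ is an average of products of at most $2r$ original kernels. Each is evaluated at a leg of the cell and at a variable independent of the cell. The leg has atoms at most $D^{-2}$, so each kernel satisfies $\mathbb E|U|\le\delta$. Hence $Z(S)\ge1-2r\delta\ge1/2$.

If $|S|\ge2$, minimality excludes loops in $S$. Choose $v\in X$, and replace each kernel at $v$ by $\min(W_e,1)$. This does not increase $Z(S)$, and it leaves $Z(S\setminus X)$ unchanged.

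Put $\eta=3\gamma C^2$. If $F$ avoids $v$, or is a single edge, then every node set in its decorations has $\operatorname{def}'\le0$. Lemmas 8 and 9 give $\mathbb E\prod_F|U_e|\le\eta^{|F|}$ for these $F$. The at most $2r$ modified edges have $|U_e|\le1$, so they can be dropped from any product. The modified network is therefore $\eta^{1/(2r+1)}$-weak, and Lemma 4 proves the claim.

*Step 2: expansion into diagrams.*

Apply (1), expand into decorations, and substitute gadgets. Take the external legs of $S$ as the new terminals. We obtain $\mu_S\le\sum_ic_i\Lambda_i$, where the $\Lambda_i$ are terminal measures of diagrams and
$$\sum_ic_i\le\sum_{j\ge0}a^j(2C)^{2r+j}(3\gamma)^j\le2(2C)^{2r}.$$

By Lemma 9, a set of positive deficit in one of these diagrams has trace $S$. It therefore contains all the terminals.

These diagrams also satisfy (G2). A nonempty proper subset $Q\subset S$ carries $k(Q)+k(S)-k(S\setminus Q)$ external legs of $S$. This is less than $k(Q)$, since $k(S\setminus Q)\ge\min_Sk_v>k(S)$. The first inequality of Lemma 9 now gives (G2) for every set whose trace is not $S$.

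The masses of the $\Lambda_i$ may be large, so we use the fact that $\mu_S$ has mass 1. Write $\mu_S=\sum_ic_i\nu_i$ with $0\le\nu_i\le\Lambda_i$. Divide each $\nu_i$ by the larger of 1 and its mass, and multiply $c_i$ by the same number. This adds at most 1 to $\sum c_i$. It now suffices to show that a measure $\nu\le\Lambda_i$ of mass at most 1 is $r$-tame.

*Step 3: restoring (G1).*

If no set has positive deficit, the diagram is a gadget. Otherwise take a minimal such set $T$, which contains all the terminals. Let $H$ be the measure of its cells and internal links, projected on its other $2k(T)$ legs. By Lemma 8, its one-leg marginals have atoms at most $D^{-k(T)}$.

Integrate the rest of the diagram, including the fields on $T$, to obtain a function $h\ge0$ of these legs. Then $\nu$ is the terminal marginal of $\varphi hH$, for some function $0\le\varphi\le1$ of the terminals.

If $k(T)=1$, both legs are terminals. Then $h$ is a constant, at most 1 by Lemma 8, and $\nu$ is a cell of order 1.

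Otherwise put
$$H_1=\varphi H\,\mathbf 1_{h\ge1},\qquad H_2=\varphi hH\,\mathbf 1_{h<1}.$$
Both are bounded by $H$ and have mass at most that of $\nu$. So both are cells of order $k(T)$. The measure $\nu$ is the sum of two terminal measures: that of the single cell $H_2$, and that of the diagram with $T$ replaced by $H_1$.

The first diagram is a gadget. The second has mass at most 1 and has all its terminals on one cell, so it satisfies (G2). Its sets of positive deficit all contain that cell. We repeat the argument on it. The order of the new cell decreases strictly at each repetition, so at most $r$ gadgets are produced. ∎

*Proof of Proposition 7.* Put $C_r=1$, and let $C_{k-1}$ be the constant $C'$ of Lemma 10 for $C=C_k$. Put $\gamma=2C_1\delta$. We claim that, throughout the algorithm, nodes of order $k$ are $C_k$-tame and edges are $\gamma$-small.

A contracted node has smaller order than each of its constituents, so Lemma 10 preserves the first assertion.

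For the second, a $C_1$-tame node of order 1 is $C_1$-bounded. Indeed, placing fields on the terminals of a gadget gives value at most 1. This follows from Lemma 8, or directly from Cauchy–Schwarz for a cell of order 1. Lemma 6 now applies.

At line 4, every node set of positive deficit has more than $K$ nodes. Disjoint sets of cells have disjoint traces, and every deficit is at most $r$. Lemmas 8 and 9 therefore give
$$\mathbb E\prod_{e\in F}|U_e|\le(3\gamma)^{|F|}\,C_1^{|V(F)|}\,D^{r|V(F)|/K}\le\big(3\gamma C_1^2d^{2/K}\big)^{|F|}.$$
The network is $O_r(\sqrt\delta)$-weak. ∎

*Proof of Theorem 1(c).* Take $D=\max(1,d^{1/r}/4)$, so that $\lambda^L\le4\delta D/d$. Absorb every loop other than the closing edge into the law of its node. Each absorbed factor $W(x,x)$ lies in $[1/2,2D]$.

A class with $\ell$ absorbed loops has an order $k$ with $1\le k\le r-\ell$. Its atoms are at most $\min(1,(4D)^\ell/d)\le D^{-k}$. Apply Proposition 7 with $4\delta$ in place of $\delta$, which changes $K$ by at most a constant factor. ∎

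### 5.4 Repeating Patterns

The motivating constraints of [17] repeat whole patterns. Suppose that each pattern must fill between 2 and $r$ prescribed intervals of equal length. All intervals are disjoint, and consecutive intervals are at least $L$ steps apart. The number of patterns, their lengths and their order are arbitrary.

Let $\pi$ be uniform. For a pattern of length $\ell$ with $m$ occurrences, consider the law on its first and last symbols proportional to
$$(P^{\circ m})^{\ell-1}(x,y)\prod_tP^t(y,x).$$
Here $P^{\circ m}$ is the entrywise power, and $t$ runs over the lengths of the gaps that directly join two occurrences of this pattern. Let $R/d$ be the largest atom of a one-symbol marginal of these laws, over all patterns.

**Corollary 11.** *In this setting, the conclusions of Theorem 1 hold if $\lambda^L\le\delta\rho R^{-1/r}$ and $\delta\le\delta_r$. If $P$ is invariant under a transitive group of permutations of $\Sigma$, then $R=1$.*

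*Proof.* Use one node per pattern, with the law above and with legs at the remaining gaps. Proposition 7 applies with $D=(d/R)^{1/r}$. The interior of each pattern is then a linear chain with factors $P^{\circ m}$, which belief propagation samples exactly. Under a transitive symmetry, all one-symbol marginals are uniform. ∎

For example, $R=1$ for any transposition-invariant model of pitch classes.

## 6 Discussion

For equalities of bounded multiplicity, spacing gives tractability independently of treewidth. The sufficient spacing is a Rényi entropy of the stationary law, times an explicit coefficient, divided by $\log(1/\lambda)$. In case (c) with $r=2$, it is
$$\frac{\frac12\log d+O(1)}{\log(1/\lambda)},$$
which is the usual spectral bound on the mixing time.

The lower bounds concern the worst chain with given parameters, and they are proved for odd $L$ in Theorem 2(i) and for $L=1$ in Theorem 2(ii). Particular chains may be easy at shorter spacing. Our samplers are approximate, and the constants $\delta_r$ are small. For constant $\delta$, the exponent of the running time grows like $\log d$.

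Two questions remain open: whether that growth is necessary, and what the threshold is for lazy reversible chains with non-uniform $\pi$ when the equalities are not interleaved.
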